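# Sharp dimension bounds for dynamic traffic equilibria with a fixed strongly monotone cost and Lipschitz demands

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how irregular the continuous solution of a dynamic traffic equilibrium problem can be. Suppose that there are $l$ origin-destination pairs, the capacities are constant, the demands are Lipschitz, and the cost is continuous, strongly monotone and independent of time. Then the equilibrium trajectory has Hausdorff dimension at most $2l/(l+1)$ and upper box dimension at most $2-2^{1-l}$, whatever the number of paths. For every $l$ we construct a problem attaining both values. If the cost may depend on time in a uniformly Lipschitz way, the optimal bound for the box dimension becomes $2-2^{-l}$.

**Keywords** Traffic equilibrium problems · Evolutionary variational inequalities · Monotone operators · Hausdorff dimension · Covering numbers

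## 1 Introduction

Barbagallo proved in Ref. [3] that a dynamic traffic equilibrium is continuous in time when the data are continuous and the cost is strongly monotone. Her theorem does not require the cost to be Lipschitz in the flow. If the cost and the data are Lipschitz, so is the equilibrium (see Refs. [5,12,16]), and its trajectory has finite length. We ask how much of this remains when the demands are Lipschitz but the cost is merely continuous.

For a cost independent of time, the usual comparison of two solutions gives Hölder continuity with exponent $1/2$, the exponent also found for general moving convex sets in Ref. [15]. The trajectory therefore has dimension at most $2$. We know of no earlier bound below $2$ in this setting, and of no example of dimension greater than $1$. The recent regularity results of Ref. [14] concern separable link costs and do not treat this question.

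We show that, for constant capacities, the largest possible Hausdorff and box dimensions are
$$\frac{2l}{l+1}\qquad\text{and}\qquad 2-2^{1-l},$$
where $l$ is the number of origin-destination pairs. With two pairs, for instance, they are $4/3$ and $3/2$. The upper bounds allow asymmetric costs, while the examples have gradient costs which are nondecreasing in every flow.

The main tool is a covering lemma for bounded monotone maps. It uses the enlargements of Ref. [4] and Minty's parametrization of monotone graphs (see Refs. [1,13]). The idea of counting adapted ellipsoids by primal and polar volumes comes from the theory of Macbeath regions of convex bodies (see Ref. [2]). Here there need not be a convex potential, and we must count the ellipsoids which meet a ball of arbitrary radius.

In Sect. 2 we describe the model. In Sect. 3 we prove the upper bounds, also for varying capacities (see Theorem 2). Sect. 4 contains the examples (see Theorems 3 and 4). In Sect. 5 we apply the results to elastic demands.

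## 2 The dynamic model

Consider a network with $l$ origin-destination (O/D) pairs and $m$ paths. Each path serves one pair and each pair has at least one path. Let $\Phi$ be the pair-path incidence matrix. The capacities $\lambda,\mu:[0,T]\to\mathbb R^m_+$ and the demand $\rho:[0,T]\to\mathbb R^l_+$ are continuous, with $\lambda\le\mu$ and $\Phi\lambda\le\rho\le\Phi\mu$. The feasible flows at time $t$ form the set
$$\mathbf K(t)=\{F\in\mathbb R^m:\ \lambda(t)\le F\le\mu(t),\ \Phi F=\rho(t)\}.$$
Throughout, $|\cdot|$ is the Euclidean norm, and the cost $C:[0,T]\times\mathbb R^m_+\to\mathbb R^m_+$ is continuous and satisfies, for some $\nu>0$,
$$\langle C(t,F)-C(t,F'),F-F'\rangle\ge\nu|F-F'|^2. \tag{1}$$
The equilibrium is defined by
$$H(t)\in\mathbf K(t):\quad \langle C(t,H(t)),F-H(t)\rangle\ge0,\quad\forall F\in\mathbf K(t). \tag{2}$$
Equivalently (see Ref. [7]), $H(t)$ is feasible and any two paths $r,r'$ of the same pair satisfy
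$$C_r(t,H(t))>C_{r'}(t,H(t))\ \Longrightarrow\ H_r(t)=\lambda_r(t)\ \text{ or }\ H_{r'}(t)=\mu_{r'}(t). \tag{3}$$

We start from the following result (see Ref. [3], Theorem 6 and Remark 2).

**Theorem 1** *Under these assumptions, problem (2) has exactly one solution for each $t$, and $H$ is continuous on $[0,T]$.*

We call $\Gamma=H([0,T])$ the *trajectory*. Let $N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ which cover $\Gamma$. Thus $N(\varepsilon)$ static equilibria suffice to approximate $H(t)$ within $\varepsilon$ at all times. The upper box dimension is
$$\overline{\dim}_B\Gamma=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}.$$
We write $\dim_B\Gamma$ when the limit exists, and $\dim_H\Gamma$ for the Hausdorff dimension (see Ref. [9]).

Some restriction on the time dependence of $C$ is needed. Indeed, every continuous feasible flow $H$ solves (2) for $C(t,F)=F-H(t)+k(1,\dots,1)$ with $k$ large.

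Set $x(t)=(\rho(t),\lambda(t),\mu(t))$ and $M=\max_t|C(t,H(t))|$. The next lemma is a version, with capacities, of the classical monotonicity of equilibrium costs with respect to the demand (see Ref. [6]).

**Lemma 1** *There is a function $p=(\pi,\alpha,-\beta):[0,T]\to\mathbb R^{l}\times\mathbb R^m\times\mathbb R^m$, with $|\pi|\le M$ and $|p|\le\sqrt{m+2}\,M$, such that for all $s,t$*
$$\langle C(t,H(t))-C(s,H(s)),H(t)-H(s)\rangle\le\langle p(t)-p(s),x(t)-x(s)\rangle. \tag{4}$$

*Proof* Fix $t$ and write $C_r$ for $C_r(t,H(t))$. Let $\pi_j(t)$ be the largest $C_r$ among the paths of pair $j$ with $H_r(t)>\lambda_r(t)$. If there is no such path, let it be the smallest cost of that pair. Let $\alpha(t)$ and $\beta(t)$ be the positive and negative parts of $C(t,H(t))-\Phi^\top\pi(t)$. The norm bounds follow because the costs are nonnegative and each $\pi_j$ is one of the costs of pair $j$.

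By (3), $\alpha_r(t)>0$ implies $H_r(t)=\lambda_r(t)$, and $\beta_r(t)>0$ implies $H_r(t)=\mu_r(t)$. Since $H(s)\in\mathbf K(s)$, we obtain
$$\langle C(t,H(t)),H(t)-H(s)\rangle\le\langle p(t),x(t)-x(s)\rangle .$$
Exchanging $s$ and $t$ and adding gives (4). □

## 3 Dimension bounds for evolutionary nonlinear variational inequalities

In this section $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $\lesssim$, $\gtrsim$ denote inequalities up to a factor depending only on $d$. An ellipsoid is a set $E=o+Q\mathbb B$ with $Q$ symmetric and positive definite. Its semi-axes are $w_1(E)\le\dots\le w_d(E)$.

We recall two classical facts.

- (Debrunner and Flor, Ref. [8]) Given a monotone subset of $\mathbb R^d\times\mathbb B$ and $x\in\mathbb R^d$, some point $(x,p)$ with $p\in\mathbb B$ can be added to it without destroying monotonicity. By Zorn's lemma, the set extends to a closed monotone subset of $\mathbb R^d\times\mathbb B$ with domain $\mathbb R^d$.
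- (John, Ref. [10]) For every compact convex $P\subset\mathbb R^d$ with nonempty interior there is an ellipsoid with $b+A\mathbb B\subset P\subset b+dA\mathbb B$.

Fix a set $X\subset\mathbb R^d$ and a map $h:X\to\mathbb R^m$.

**Definition 1** A *cell of level* $\eta>0$ is a pair $(Y,E)$, where $E$ is an ellipsoid with centre $o$ and $Y\subset X\cap E$, for which there is $p:Y\to\mathbb R^d$ such that
$$|h(x)-h(y)|^2\le\langle p(x)-p(y),x-y\rangle,\qquad \langle p(x),a\rangle\le\eta$$
for all $x,y\in Y$ and $a\in E-o$. The cell is *nonempty* if $Y\ne\emptyset$.

For such a cell, $\operatorname{diam}h(Y)\le2\sqrt\eta$.

**Lemma 2** *There is $c=c(d)\ge1$ with the following property. Let $(Y,E)$ be a cell of level $\eta$ and let $0<\kappa\le1/(60d)$. Then $E$ is covered by finitely many ellipsoids $E_i$ such that*

(a) *$(Y\cap E_i,E_i)$ is a cell of level $c\kappa\eta$;*

(b) *$\kappa\,w_j(E)\le w_j(E_i)\le w_j(E)$ for all $j$;*

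(c) *for every closed ball $B$, of any radius $r>0$,*
$$\sum_{i:\,E_i\cap B\ne\emptyset}\ \ \prod_{j:\,w_j(E_i)\le r}\frac{\kappa\,w_j(E)}{w_j(E_i)}\le c .$$

*Proof* After a translation and a rescaling of $h$ and $p$, we have $E=Q\mathbb B$ and $\eta=1$. In Steps 1–4 we use the coordinates $(Q^{-1}x,Qp)$. This change preserves the pairing $\langle x,p\rangle$ and gives $E=\mathbb B$ and $|p|\le1$. On $\mathbb R^d\times\mathbb R^d$ we write
$$q(x,p)=\langle x,p\rangle,\qquad [(x,p),(x',p')]=\langle x,p'\rangle+\langle x',p\rangle .$$
Put $\delta=60d\kappa\le1$ and $\theta=1/(5d)$.

*Step 1: choice of the ellipsoids.* Extend the graph of $p$ to a closed monotone set $G_0\subset\mathbb R^d\times\mathbb B$ with full domain, and let $G(x)=G_0(x)+x$. For $x\in\mathbb B$, consider the closed convex set
$$P(x)=\{b:\ \langle b-p',x-x'\rangle\ge-\delta\ \text{ for all }(x',p')\in G\}.$$
Since $G$ is strongly monotone with constant $1$, the set $P(x)$ contains the ball of radius $2\sqrt\delta$ about each point of $G(x)$. Testing with $|x'-x|=1$, where $|p'|\le3$, shows that $P(x)\subset4\mathbb B$. Testing at the midpoint of $x$ and $y$ shows that
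$$\langle b-b',x-y\rangle\ge-4\delta\qquad(b\in P(x),\ b'\in P(y)). \tag{5}$$

Let $b_x+A_x\mathbb B$ be John's ellipsoid of $P(x)$. The eigenvalues of $A_x$ lie in $[2\sqrt\delta/d,\,4]$. Define $\|a\|_x=|A_xa|/\delta$. Then
$$|\langle b-b',a\rangle|\le2d\delta\|a\|_x\qquad(b,b'\in P(x)). \tag{6}$$
The ellipsoid $E_x=\{y:\|y-x\|_x\le\theta/3\}$ satisfies
$$\kappa\mathbb B\subset E_x-x\subset\tfrac1{30}\mathbb B. \tag{7}$$
Choose successively $x_i\in\mathbb B$ outside $E_{x_1},\dots,E_{x_{i-1}}$, as long as this is possible. By (7) the process stops, and the sets $E_i=E_{x_i}$ cover $\mathbb B$. We abbreviate the subscript $x_i$ to $i$. In the original coordinates, (7) gives $\kappa E\subset E_i-x_i\subset E$, which implies (b).

*Step 2: a local estimate.* We claim that
$$0\le\langle p'-p,a\rangle\le2\delta\qquad\text{if }\ \|a\|_x\le\theta,\ \ p\in G(x),\ \ p'\in G(x+a). \tag{8}$$
Translate $G$ so that $(x,p)=(0,0)$. For $z,z'\in G$, monotonicity gives $q(z)\ge0$ and $[z,z']\le q(z)+q(z')$. Let
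$$W=\operatorname{conv}\Big\{\frac{\delta z}{\delta+q(z)}:\ z\in G\Big\}.$$
Checking on the generators, we find
$$[w,z]\le\delta+q(z),\qquad[w,w']\le\delta\qquad(w,w'\in W,\ z\in G). \tag{9}$$

Let $W_1$ be the projection of $W$ on the first factor. It is convex and contains $0$, and
$$P(0)=\{b:\langle b,\xi\rangle\le\delta\text{ for all }\xi\in W_1\}.$$
Since $0\in P(0)$, the bipolar theorem and (6) show that $\overline{W_1}$ contains $\{\xi:\|\xi\|_x\le1/(2d)\}$. A convex set contains the interior of its closure, so there are points $w^\pm=(\pm2a,b^\pm)\in W$.

Apply (9) to $[w^+,(a,p')]$, $[w^+,w^-]$ and $[w^-,w^-]$. This gives
$$\langle a,p'\rangle\le\delta-\langle a,b^+\rangle,\qquad-\langle a,b^+\rangle\le\frac\delta2-\langle a,b^-\rangle,\qquad-\langle a,b^-\rangle\le\frac\delta4,$$
and (8) follows.

*Step 3: proof of (a).* As in Korn's inequality, we subtract a skew-symmetric linear map. Let $f$ be a selection of $G$ with $f(y)=p(y)+y$ on $Y$. Put $R=\theta\delta A_i^{-1}$ and
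$$g(u)=R\big(f(x_i+Ru)-f(x_i)\big),\qquad u\in\mathbb B.$$
The map $g$ is monotone, and $0\le\langle g(u),u\rangle\le2\delta$ by (8). Hence
$$\langle g(u),v\rangle+\langle g(v),u\rangle\le4\delta\qquad(u,v\in\mathbb B).$$
Take $v=\pm e_j$, where $e_j$ is a coordinate vector. The sum of the two inequalities gives $|g(e_j)+g(-e_j)|\le8\delta$. The two inequalities then give
$$|g_j(u)+\langle g(e_j),u\rangle|\le12\delta.$$

Thus $|g(u)-Ju|\lesssim\delta$ on $\mathbb B$ for some matrix $J$. It follows that $|\langle Ju,u\rangle|\lesssim\delta$ on $\mathbb B$, so the symmetric part of $J$ has norm $\lesssim\delta$. We may therefore take $J$ skew-symmetric. The map
$$p_i(x_i+Ru)=R^{-1}(g(u)-Ju)$$
satisfies, for $y,y'\in Y\cap E_i$,
$$\langle p_i(y)-p_i(y'),y-y'\rangle=\langle f(y)-f(y'),y-y'\rangle\ge|h(y)-h(y')|^2 .$$
Also $\langle p_i(y),a\rangle\lesssim\delta$ for $a\in R\mathbb B=3(E_i-x_i)$. This proves (a).

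*Step 4: bounded overlap.* For $\|a\|_i\le\theta$, put $b_i(a)=b_i+A_i^2a/\delta$. Then
$$b_i(a)+\tfrac12A_i\mathbb B\subset P(x_i). \tag{10}$$
Let $G_i$ be the set of all sums $y+y'$, where
$$y=(x_i+a,p')\in G,\qquad y'=(x_i,b_i(a)),\qquad\|a\|_i\le\theta .$$
For $z=y+y'\in G_i$ and $z'=v+v'\in G_k$, we have the identity
$$q(z-z')=q(y-v)+q(y-v')+q(y'-v)+q(y'-v')-q(y-y')-q(v-v').$$
The first three terms are at least $0$, $-\delta$ and $-\delta$. By (5) and (10), the fourth is at least $\frac\delta2\|x_i-x_k\|_i-4\delta$. By (6) and (8), both $q(y-y')$ and $q(v-v')$ are at most $3\delta$. Therefore
$$q(z-z')\le0\ \Longrightarrow\ \|x_i-x_k\|_i\le24. \tag{11}$$

Suppose that a set $I$ of indices satisfies $\|x_i-x_k\|_i\le24$ for all $i,k\in I$. We claim that $\#I\lesssim1$. Let $\|\cdot\|_*$ be the norm whose unit ball is $\operatorname{conv}\{x_i-x_k:i,k\in I\}$, on the span of this set. On that span, $\|\cdot\|_i\le48\|\cdot\|_*$ for every $i\in I$. By the choice of the centres, $\|x_k-x_i\|_i>\theta/3$ when $i<k$. Thus, for $\|\cdot\|_*$, the points $x_i$, $i\in I$, are $\theta/144$-separated and lie in a unit ball. A comparison of volumes gives $\#I\le(1+288/\theta)^d$.

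*Step 5: proof of (c).* We return to the original coordinates, keeping the names of all objects, and write $E_i=x_i+Q_i\mathbb B$. The second components of the points of $G_i$ now lie in $7Q^{-1}\mathbb B$. Moreover,
$$\langle b_i(a)-b_i(a'),a-a'\rangle=\delta\|a-a'\|_i^2\ge\frac\kappa{4d}\,|Q_i^{-1}(a-a')|^2. \tag{12}$$

Fix $k\in\{0,\dots,d\}$, and consider the $E_i$ which meet $B$ and have exactly $k$ semi-axes not exceeding $r$. Put $\tau=r\,w_{\max\{k,1\}}(E)$. Choose $y_i\in E_i\cap B$ and define
$$\Omega_i=2(y_i-x_i)+(Q_i\mathbb B\cap r\mathbb B)\subset3Q_i\mathbb B,$$
$$Z_i=\{2x_i+a+\tau(p'+b_i(a)):\ a\in\Omega_i,\ p'\in G(x_i+a)\}.$$
The sets $Z_i$ are compact. A common point of $Z_i$ and $Z_{i'}$ comes from points $z\in G_i$ and $z'\in G_{i'}$ with $z-z'=(-\tau v,v)$ for some $v$, so that $q(z-z')\le0$. By Step 4, each point belongs to $\lesssim1$ of the sets $Z_i$.

All these sets lie in one translate of $3r\mathbb B+7\tau Q^{-1}\mathbb B$. By the choice of $\tau$,
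$$\sum_i\operatorname{vol}Z_i\lesssim\prod_{j=1}^d\Big(r+\frac\tau{w_j(E)}\Big)\lesssim r^{d-k}\prod_{j\le k}\frac\tau{w_j(E)}. \tag{13}$$

For a lower bound, put $S=\mathrm{Id}+\frac{\tau\kappa}{4d}Q_i^{-2}$. If $\zeta,\zeta'\in Z_i$ come from $a,a'\in\Omega_i$, the monotonicity of $G$ and (12) give
$$\langle\zeta-\zeta',a-a'\rangle\ge|S^{1/2}(a-a')|^2 .$$
Hence $|S^{1/2}(a-a')|\le|S^{-1/2}(\zeta-\zeta')|$, so $S^{1/2}\Omega_i$ is a $1$-Lipschitz image of $S^{-1/2}Z_i$. Consequently
$$\operatorname{vol}Z_i\ge\det S\cdot\operatorname{vol}\Omega_i\gtrsim\prod_{j\le k}\frac{\tau\kappa}{w_j(E_i)^2}\cdot r^{d-k}\prod_{j\le k}w_j(E_i).$$
Comparing with (13) and summing over $k$ gives (c). □

One application of Lemma 2 will bound the box dimension. For the Hausdorff dimension we iterate it, and use the next lemma to find favourable scales.

**Lemma 3** *For $j=1,\dots,d$, let $\omega_j,\varphi_j:[0,\infty)\to[0,\infty)$ be nondecreasing functions with $\omega_j(u)+\varphi_j(u)=u$. For $\sigma\ge0$, let $u_j(\sigma)$ be the first $u$ with $\omega_j(u)=\sigma$, and put $g_j(\sigma)=\varphi_j(u_j(\sigma))$. Set both equal to $+\infty$ if there is no such $u$. If $d/(d+1)<a<1$, there are arbitrarily large $U$ for which some $\sigma\in[0,U]$ satisfies*
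$$\sigma+\sum_j\big(\varphi_j(U)-g_j(\sigma)\big)_+\le aU. \tag{14}$$

*Proof* The functions $\omega_j,\varphi_j$ are $1$-Lipschitz. Let $U=\sigma+y$ with $\sigma,y\ge0$. If $\varphi_j(U)\le y$, then $\omega_j(U)\ge\sigma$ and $g_j(\sigma)\le\varphi_j(U)$. If $\varphi_j(U)>y$, then $g_j(\sigma)\ge\varphi_j(U)>y$. In both cases
$$\big(\varphi_j(U)-g_j(\sigma)\big)_+=\min\{\varphi_j(U),y\}-\min\{g_j(\sigma),y\}. \tag{15}$$

Suppose that (14) fails for all $U\ge U_0>0$ and all $\sigma\in[0,U]$. Taking $\sigma=0$ gives $\sum_j\varphi_j(U)>aU$. For $U_1>U_0$, let $R_j$ be the set of pairs $(\sigma,y)$ such that, with $U=\sigma+y$,
$$U_0\le U\le U_1,\qquad0\le y<\varphi_j(U),\qquad\sum_i\min\{\varphi_i(U),y\}<aU .$$
For fixed $U$, the last sum increases from $0$ to a value above $aU$, with derivative $\#\{j:\varphi_j(U)>y\}$. The corresponding intervals of values of $y$ therefore have total length $aU$, and
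$$\sum_j\iint_{R_j}\frac{d\sigma\,dy}{(\sigma+y)^2}=a\log\frac{U_1}{U_0}. \tag{16}$$
On $R_j$ we have $y<aU$, and hence $(1-a)U_0\le\sigma\le U_1$.

Now fix $\sigma$ and take points $(\sigma,y_j)\in R_j$, for $j$ in a nonempty set $I$. Put $y=\max_Iy_j$ and $U=\sigma+y$. By the first paragraph, $y_j\le\min\{g_j(\sigma),y\}$. The failure of (14), together with (15), gives
$$aU<\sigma+\sum_j\min\{\varphi_j(U),y\}-\sum_{j\in I}y_j<\sigma+aU-\sum_{j\in I}y_j .$$
So the sections of the sets $R_j$ at $\sigma$ lie in intervals $[0,\bar y_j]$ with $\sum_j\bar y_j\le\sigma$. By concavity,
$$\sum_j\int_0^{\bar y_j}\frac{dy}{(\sigma+y)^2}=\frac1\sigma\sum_j\frac{\bar y_j}{\sigma+\bar y_j}\le\frac1\sigma\cdot\frac d{d+1}.$$
Thus the left side of (16) is at most $\frac d{d+1}\log\frac{U_1}{(1-a)U_0}$. This is a contradiction for large $U_1$. □

We can now prove the upper bounds.

**Theorem 2** *Suppose that the curve $x=(\rho,\lambda,\mu)$ has finite length $\Lambda$ and lies in an affine subspace of dimension $d\ge1$. For constant capacities one may take $d=l$.*

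(i) *If $C$ does not depend on $t$, then*
$$\dim_H\Gamma\le\frac{2d}{d+1},\qquad\overline{\dim}_B\Gamma\le2-2^{1-d}. \tag{17}$$
*More precisely,*
$$N(\varepsilon)\lesssim\max\Big\{1,\frac{M_*\Lambda}{\nu\varepsilon^2}\Big\}^{1-2^{-d}}, \tag{18}$$
*where $M_*=M$ for constant capacities and $M_*=\sqrt{m+2}\,M$ in general.*

(ii) *If $|C(t,F)-C(s,F)|\le L|t-s|$ for some $L$ and all $s,t,F$, then (17) holds with $d+1$ in place of $d$.*

*Proof* We begin with (i). Take $p$ from Lemma 1, discard $\alpha$ and $\beta$ if the capacities are constant, and project $p$ on the direction space of the affine subspace. Identify that subspace isometrically with $\mathbb R^d$. By (1) and (4),
$$\nu|H(t)-H(s)|^2\le\langle p(t)-p(s),x(t)-x(s)\rangle,\qquad|p|\le M_*. \tag{19}$$
In particular, $H(t)$ depends only on $x(t)$. We may assume $M_*\Lambda>0$, since otherwise $H$ is constant.

Let $X$ be the range of $\hat x(t)=(x(t)-x(0))/\Lambda$, and put $h(\hat x(t))=(\nu/(M_*\Lambda))^{1/2}H(t)$. Choosing one value of $p/M_*$ for each point of $X$ shows that $(X,\mathbb B)$ is a cell of level $1$. Since $\hat x$ has length $1$,
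$$X\text{ is covered by at most }1/r\text{ balls of radius }r,\qquad0<r\le1. \tag{20}$$

*Covering numbers.* Apply Lemma 2 to $(X,\mathbb B)$ and set
$$r_j=\kappa^{\,1-2^{j-1-d}},\qquad j=1,\dots,d+1,$$
so that $r_1<\dots<r_{d+1}=1$. Assign to $E_i$ the largest $k\in\{0,\dots,d\}$ such that $w_j(E_i)\le r_j$ for all $j\le k$. Then $E_i$ has exactly $k$ semi-axes not exceeding $r_{k+1}$. For $r=r_{k+1}$, its term in (c) is at least
$$\prod_{j\le k}\frac\kappa{r_j}=\kappa^{(2^k-1)2^{-d}}.$$
By (c) and (20), the number of ellipsoids with this $k$ which meet $X$ is at most
$$c\,r_{k+1}^{-1}\,\kappa^{-(2^k-1)2^{-d}}=c\,\kappa^{-(1-2^{-d})}.$$
Each set $h(X\cap E_i)$ has diameter at most $2\sqrt{c\kappa}$. Summing over $k$ and choosing $\kappa=\min\{1/(60d),\ \nu\varepsilon^2/(4cM_*\Lambda)\}$ proves (18).

*Hausdorff dimension.* Fix $d/(d+1)<a<1$ and $s>2a$. Choose $\kappa\le1/(60d)$ so small that
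$$c^{1+s/2}\kappa^{s/2-a}<1. \tag{21}$$
Repeated use of Lemma 2 produces a tree of cells. Those of generation $n$ cover $X$ and have level $(c\kappa)^n$.

For a cell $V$ of generation $n$, let $E^0=\mathbb B,E^1,\dots,E^n$ be the ellipsoids along its branch. Write $w_j(E^k)=\kappa^{\omega_j(k)}$ and $\varphi_j(k)=k-\omega_j(k)$. By (b), both $\omega_j$ and $\varphi_j$ are nondecreasing. Put
$$\Psi_\sigma(V)=\sum_j\ \sum_{1\le k\le n,\ \omega_j(k)\ge\sigma}\big(\varphi_j(k)-\varphi_j(k-1)\big).$$
For $r=\kappa^\sigma$, the product along the branch of the terms appearing in (c) is $\kappa^{\Psi_\sigma(V)}$. Apply (c) in each generation with the same ball, and then sum over the balls in (20). This gives
$$\sum_V\kappa^{\sigma+\Psi_\sigma(V)}\le c^n\qquad(\sigma\ge0), \tag{22}$$
where $V$ runs over the nonempty cells of generation $n$.

Call such a cell *good* if $\sigma+\Psi_\sigma(V)\le an+2d+1$ for some integer $\sigma\in[0,n]$. By (22), generation $n$ has at most $(n+1)c^n\kappa^{-an-2d-1}$ good cells.

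Every point of $X$ lies in good cells of arbitrarily high generation. Indeed, choose an infinite branch of cells containing it, interpolate $\omega_j$ and $\varphi_j$ linearly, and take $U,\sigma$ from Lemma 3. Let $V$ be the cell of generation $n=\lceil U\rceil$ on this branch. Every interval $[k-1,k]$ counted for the index $j$ in $\Psi_{\lceil\sigma\rceil}(V)$ lies in $[u_j(\sigma)-1,U+1]$. Since $\varphi_j$ is $1$-Lipschitz, this index contributes at most $(\varphi_j(U)-g_j(\sigma))_++2$. By (14), $V$ is good.

Hence, for every $n_0$, the images of the good cells of generations $n\ge n_0$ cover $h(X)$. The sum of the $s$-th powers of their diameters is at most
$$2^s\kappa^{-2d-1}\sum_{n\ge n_0}(n+1)\big(c^{1+s/2}\kappa^{s/2-a}\big)^n,$$
which tends to $0$ as $n_0\to\infty$, by (21). Thus $\dim_H\Gamma\le s$, and (i) follows.

For (ii), inequalities (1) and (4) and Young's inequality give
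$$\frac\nu2|H(t)-H(s)|^2\le\langle p(t)-p(s),x(t)-x(s)\rangle+\frac{L^2}{2\nu}(t-s)^2 .$$
This has the form (19) for the rectifiable curve $(x(t),t)$ in $\mathbb R^{d+1}$ and the bounded function $(p(t),L^2t/(2\nu))$. The same proof applies. □

*Remark 1* The value $2d/(d+1)$ is also Kaufman's bound for the image of a one-dimensional set under a map in $W^{1,2d}(\mathbb R^d)$ (see Ref. [11]). That theorem does not apply here. By Lemma 4 below, the equilibrium, as a function of the demand, need not belong to any $W^{1,p}$ with $p>2$.

## 4 Optimality of the bounds

We first show that, for one O/D pair, very general ways of splitting the demand arise from a fixed cost. Let $e=(1,\dots,1)\in\mathbb R^k$, where $k\ge2$.

**Lemma 4** *Let $\gamma\in W^{1,2}([0,b],\mathbb R^k)$ satisfy $\gamma(0)\in\mathbb Re$ and $\langle e,\gamma'\rangle=1$ a.e. Then there is a continuous gradient map $C:\mathbb R^k\to\mathbb R^k$, strongly monotone with $\nu=1$, such that*

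(a) *$C(\gamma(s))\in\mathbb Re$ for all $s$;*

(b) *each $C_r$ is nondecreasing in every variable, and $0\le C_r(F)-F_r\le c(k)\int_0^b|\gamma'|^2$;*

(c) *$C(F+v)=C(F)+v$ whenever $v$ is orthogonal to $e$ and to almost all $\gamma'(s)$.*

*Proof* Put
$$D(s)=\sup_{s'\ne s}\frac{|\gamma(s')-\gamma(s)|}{|s'-s|}.$$
By the Hardy–Littlewood maximal theorem, $\|D\|_{L^2}$ is at most an absolute constant times $\|\gamma'\|_{L^2}$. Also $D\ge k^{-1/2}$, and $D\ge|\gamma'|$ a.e. For $\theta\in[k,k+1]$, the components of
$$n(s,\theta)=\theta D(s)^2e-\gamma'(s)$$
therefore lie between $0$ and $(2k+1)D(s)^2$. Define
$$C(F)=F+\int_0^b\!\!\int_k^{k+1}n(s,\theta)\,\mathbf 1\{\langle n(s,\theta),F-\gamma(s)\rangle>0\}\,d\theta\,ds .$$

Fix $F$. We have $\langle e,F-\gamma(s)\rangle\ne0$ for all but at most one $s$, and in that case the scalar product in the indicator vanishes for at most one $\theta$. By dominated convergence, $C$ is continuous, and $C(F)-F$ is the gradient of the convex function
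$$F\mapsto\int_0^b\!\!\int_k^{k+1}\langle n(s,\theta),F-\gamma(s)\rangle_+\,d\theta\,ds.$$
This gives strong monotonicity. Properties (b) and (c) follow from the definition.

Finally,
$$\langle n(s,\theta),\gamma(\sigma)-\gamma(s)\rangle=\theta D(s)^2(\sigma-s)-\langle\gamma'(s),\gamma(\sigma)-\gamma(s)\rangle.$$
The last term has modulus at most $D(s)^2|\sigma-s|$, so the expression has the sign of $\sigma-s$. Hence
$$C(\gamma(\sigma))=\gamma(0)+\Big(k+\frac12\Big)\Big(\int_0^\sigma D^2\Big)e,$$
which proves (a). □

**Theorem 3** *For every $l\ge1$ there is a problem (2) with $l$ O/D pairs, two paths per pair, constant capacities, Lipschitz demands, and a continuous strongly monotone cost independent of time, such that*
$$\dim_H\Gamma=\frac{2l}{l+1},\qquad\dim_B\Gamma=2-2^{1-l}.$$
*The cost is a gradient. The cost of each path depends only on the two flows of its pair and is nondecreasing in both.*

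*Moreover, for every $\varepsilon\in(0,1)$ there is a problem in the same class with $\nu=1$, $\Lambda\le l$, $M\le c(l)$ and $N(\varepsilon)\ge c(l)^{-1}\varepsilon^{-(2-2^{1-l})}$.*

*Proof* Suppose that we are given $h_1,\dots,h_l\in W^{1,2}([0,b])$ vanishing at $0$, and a Lipschitz curve $\xi:[0,T]\to[0,b]^l$. Put $s_0=1+\max_j\|h_j\|_\infty$ and
$$\gamma_j(s)=(s_0+s/2)(1,1)+h_j(s)(1,-1).$$
Give pair $j$ the demand $2s_0+\xi_j(t)$ and the cost which Lemma 4 associates with $\gamma_j$. Take $\lambda=0$ and a large constant $\mu$. By (3), the equilibrium is $H(t)=(\gamma_j(\xi_j(t)))_j$. Thus
$$\Gamma'=\{(h_1(\xi_1(t)),\dots,h_l(\xi_l(t))):t\in[0,T]\}$$
is a $1$-Lipschitz image of $\Gamma$. In view of Theorem 2, it suffices to obtain lower bounds for $\Gamma'$. Any curve of finite length may serve as $\xi$, after parametrization at constant speed.

*Step 1: a single scale.* For an integer $k\ge1$, put
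$$\eta=k^{-2^l},\qquad n_j=k^{2^{l-j}}\quad(j=1,\dots,l).$$
Then
$$\eta\,n_1\cdots n_{j-1}\,n_j^2=1\qquad\text{for every }j. \tag{23}$$
Consider the grid
$$\prod_{j=1}^l\{0,\ \eta n_j,\ \dots,\ (n_j-1)\eta n_j\}\subset[0,1]^l.$$
Let $\xi$ visit it in back-and-forth order, with the first coordinate changing most slowly. Coordinate $j$ changes at most $n_1\cdots n_j$ times, each time by $\eta n_j$. By (23), the length of $\xi$ is at most $l$. Define
$$h_j(s)=\frac{\min\{s,\eta n_j^2\}}{\sqrt\eta\,n_j},\qquad0\le s\le1 .$$
Then $0\le h_j\le1$ and $\int_0^1|h_j'|^2=1$, so $M\le c(l)$ by Lemma 4(b).

The set $\Gamma'$ contains a cubic grid of mesh $\sqrt\eta=k^{-2^{l-1}}$ with $n_1\cdots n_l=k^{2^l-1}$ points. Taking the largest $k$ with $\sqrt\eta>\varepsilon$ proves the last assertion of the theorem.

*Step 2: box dimension.* For each $n\ge1$, take the construction of Step 1 with $k=2^n$. Multiply $\xi$, and both the arguments and the values of the $h_j$, by $n^{-2}$. The resulting functions are defined on an interval of length $n^{-2}$ and satisfy $\int|h_j'|^2=n^{-2}$. The curve has length at most $ln^{-2}$.

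Place these intervals consecutively, translate the curves accordingly, and add constants to the pieces of $h_j$ to make $h_j$ continuous. Join successive curves by segments, the $n$-th of length at most $\sqrt l\,n^{-2}$, and add the limit point. We obtain functions in $W^{1,2}$ and a curve of finite length. Moreover,
$$N(\varepsilon)\ge2^{n(2^l-1)}\qquad\text{for }\varepsilon<\varepsilon_n:=n^{-2}2^{-n2^{l-1}} .$$
Since $\log\varepsilon_{n+1}/\log\varepsilon_n\to1$, it follows that
$$\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge2-2^{1-l}.$$

*Step 3: Hausdorff dimension.* For $l=1$, every nonconstant trajectory has Hausdorff dimension at least $1$. Let $l\ge2$ and put
$$a_n=n^{-2}2^{-ln},\qquad b_n=n^{-2}2^{-(l+1)n/2},\qquad L_n=\sum_{k>n}2^{k-n-1}a_k .$$
For $n\ge1$ we have $L_{n-1}=2L_n+a_n$ and $L_n\le a_n$. Construct a Cantor set $S\subset[0,L_0]$ by removing, at stage $n$, a central gap of length $a_n$ from each of the $2^{n-1}$ remaining intervals. Let $h$ be the primitive, vanishing at $0$, of the function equal to $b_n/a_n$ on the gaps of stage $n$ and to $0$ on $S$. Then
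$$\int|h'|^2=\sum_n2^{n-1}\frac{b_n^2}{a_n}=\frac12\sum_nn^{-2}<\infty .$$
We take $h_j=h$ for all $j$.

The set $S^l$ lies on a curve of finite length. Indeed, at stage $n$ it is covered by $2^{ln}$ cubes of side $L_n$. Start with the constant curve at the origin. For $n=0,1,\dots$, insert at the lowest vertex of each such cube a loop inside the cube, of length at most $c(l)L_n$, through the lowest vertices of its $2^l$ subcubes. The lengths stay bounded because $\sum2^{ln}L_n<\infty$. By the Arzelà–Ascoli theorem, a subsequence of the constant-speed parametrizations converges uniformly to a Lipschitz curve $\xi$. Its range contains all these vertices, and hence $S^l$.

Consider the probability measure on $S^l$ which gives mass $2^{-ln}$ to each cube of stage $n$, and transport it to $\Gamma'$. The images of distinct cubes of stage $n$ are at distance at least $b_n$. A set of diameter in $[b_{n+1},b_n)$ therefore has mass at most $2^{-ln}$, which is $O(b_{n+1}^s)$ for every $s<2l/(l+1)$. The mass distribution principle (see Ref. [9]) gives $\dim_H\Gamma'\ge2l/(l+1)$.

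Finally, place the constructions of Steps 2 and 3 on adjacent intervals and join the two curves by a segment. The resulting problem satisfies both lower bounds. □

Lipschitz dependence of the cost on time has the same effect on the box dimension as one more O/D pair.

**Theorem 4** *For every $l\ge1$ there is a problem (2) with $l$ O/D pairs, $2l+1$ paths, constant capacities and Lipschitz demands, such that $\dim_B\Gamma=2-2^{-l}$. Its cost has the form $C(t,F)=C^0(F)-tv$, with $C^0$ continuous and strongly monotone and $v$ a constant vector.*

*Proof* Use the numbers $\eta,n_j$ and the functions $h_j$ of Step 1 above, with $l+1$ in place of $l$. Then $n_1=\eta^{-1/2}$. By (23), the grid in the coordinates $2,\dots,l+1$ can be visited by a path of length at most $l\sqrt\eta$.

Divide a unit time interval into $n_1$ equal parts. Run through this path in the first half of each part, and back in the second half. The speed is at most $2l$. On the forward runs, the curve
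$$t\mapsto\big(t,h_2(\xi_2(t)),\dots,h_{l+1}(\xi_{l+1}(t))\big) \tag{24}$$
visits $n_1\cdots n_{l+1}$ points at mutual distances at least $\sqrt\eta/2$.

Assemble these pieces as in Step 2, multiplying time also by $n^{-2}$ and allowing time $n^{-2}$ for the $n$-th connecting segment. We obtain a Lipschitz curve $\xi$ on a bounded interval $[0,T]$. The range of (24) has lower box dimension at least $2-2^{-l}$.

Realize the coordinates $3,\dots,l+1$ by pairs with two paths, as before. For coordinate $2$, use three paths, the demand $3s_0+\xi_2(t)$, and
$$\gamma(s)=(s_0+s/3)(1,1,1)+h_2(s)(1,-1,0),$$
with $s_0$ large. Let $\widetilde C$ be given by Lemma 4 and put $v=(1,1,-2)$. Assign to this pair the nonnegative cost $\widetilde C(F)+Te-tv$. By Lemma 4(a) and (c), its equilibrium flow is $\gamma(\xi_2(t))+tv$.

Hence (24) is a linear image of $H(t)$, which gives the lower bound. Theorem 2(ii) gives the upper bound. A linear change of time produces any prescribed horizon. □

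*Remark 2* For costs depending on time, we do not claim that the Hausdorff bound in Theorem 2(ii) is optimal.

## 5 Dimension bounds for nonlinear evolutionary quasi-variational inequalities

We conclude with the elastic model of Ref. [3], in which the demand responds to the equilibrium through a time average. Let the capacities be constant, let $\rho:[0,T]\times\mathbb R^m_+\to\mathbb R^l_+$ be continuous, and set
$$\mathbf K(t,H)=\Big\{F\in\mathbb R^m:\ \lambda\le F\le\mu,\ \ \Phi F=\frac1T\int_0^T\rho(t,H(\tau))\,d\tau\Big\}.$$
One seeks a measurable $H$ such that, for a.e. $t$,
$$H(t)\in\mathbf K(t,H):\quad\langle C(t,H(t)),F-H(t)\rangle\ge0,\quad\forall F\in\mathbf K(t,H). \tag{25}$$

**Theorem 5** *Let $C$ be continuous, strongly monotone and independent of $t$, and let $\rho(t,F)$ be Lipschitz in $t$, uniformly in $F$. Then every solution of (25) has a continuous representative, whose trajectory satisfies*
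$$\dim_H\Gamma\le\frac{2l}{l+1},\qquad\overline{\dim}_B\Gamma\le2-2^{1-l}.$$
*Both bounds are attained in this class.*

*Proof* For a solution $H$, the function $\bar\rho(t)=\frac1T\int_0^T\rho(t,H(\tau))\,d\tau$ is Lipschitz. The inequalities $\Phi\lambda\le\bar\rho\le\Phi\mu$ hold a.e., and hence everywhere. By Theorem 1, $H$ agrees a.e. with the continuous solution of (2) for the demand $\bar\rho$, to which Theorem 2 applies with $d=l$. Demands independent of $F$ are allowed, so Theorem 3 shows that the bounds are attained. □
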